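# The Price of a Causal Order in Generating Multipartite Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The resource rate of Wang and Wunder is the least total rate of pairwise latent variables that reproduces an $m$-partite correlation, subject to a causal order in which every party acts once. We ask how much of this rate is due to the order. For finite alphabets, classical messages and no shared randomness, the resource rate is at most $2-2/m$ times the rate of interactive generation. If the order is prescribed, the factor becomes $2-2^{2-m}$. We prove that both constants are optimal for every $m$ as the alphabets grow. An indefinite order does not recover the loss: when the parties act once through any logically consistent classical process and only received messages are charged, the optimal rate is a sum of Wyner common informations and is attained by a definite order. Finally, the resource rate is not additive. For $t$ independent correlations it is at most $2-1/t$ times the sum of their rates, which is optimal when the number of parties and the alphabets are unrestricted.

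## I. Introduction

The communication needed to create a given correlation between distant parties has been studied since Wyner introduced common information [1]. Its network versions include coordination capacity and channel synthesis [2], [3], coordination over line networks [4], and coordination with shared randomness [5]. Motivated by multipartite quantum cryptography, Wang and Wunder [6] assign a latent variable to each pair of parties and call the least total rate of these variables the resource rate. They interpret its excess over total correlation as vanishing randomness. Their model has one ordering condition: the parties act one after another, and nothing flows back to an earlier party.

For two parties this condition costs nothing, because either party can sample a whole conversation and send it to the other (see, e.g., [7]). For more parties, Jain, Wei, Yao and Zhang [8] show in a single-shot quantum setting that interactive generation and central preparation differ by at most a factor of two. Their argument also bounds the cost of an order from above. It does not show that an order costs anything, since central preparation is only one of many ordered schemes.

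Causal order can also be relaxed without letting anyone act twice. In the process framework of Oreshkov, Costa and Brukner [9], each party receives one system and then emits one, and no global order is assumed. Baumeler and Wolf [10] characterize the classical processes of this kind. For three or more parties, some of them win games that no causally ordered strategy can win.

In this paper, we determine the worst-case price of the ordering condition for every number of parties, both for the best order and for a prescribed one. We give a single-letter formula for the receiving rates needed by arbitrary classical processes, which shows that the price comes from acting only once. We also find the largest factor by which the resource rate can be superadditive. To our knowledge, the condition has not been quantified before. The extremal correlations are explicit and are built from inner products over $\mathbb F_2$.

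### A. Notations

The parties form the set $\mathcal M=\{1,\dots,m\}$, with $m\ge2$. A correlation is a distribution $P$ of $X_{1:m}=(X_1,\dots,X_m)$ on finite alphabets. The subscript $-j$ omits party $j$. An order is a permutation $\iota$ of $\mathcal M$, and $X_{\iota(1:j)}$ collects the variables of its first $j$ parties. In $P\otimes P'$, each party holds its variables from independent samples of $P$ and $P'$. Total variation is $\mathrm{TV}(P,Q)=1-\sum_x\min\{P(x),Q(x)\}$, relative entropy is $D(\cdot\|\cdot)$, and $\langle\cdot,\cdot\rangle$ is the standard inner product on $\mathbb F_2^N$. Logarithms have base 2.

## II. Preliminaries

This section recalls two information measures and describes the smallest case of our construction. Total correlation is

$$
C(P)=\sum_{i=1}^m H(X_i)-H(X_{1:m})=\sum_{j=2}^m I(X_j;X_{1:j-1}). \tag{1}
$$

Wyner's common information is

$$
J(X;X')=\min_{U:\ I(X;X'|U)=0} I(X,X';U)\ \ge\ I(X;X').
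$$

We use two coding theorems.

- **Common information** [1], [3]. If $r>J(X;X')$, there are mixtures of at most $2^{nr}$ distributions, under each of which $X^n$ and $X'^n$ are independent, whose total variation from $P_{XX'}^{\otimes n}$ tends to zero.
- **Slepian–Wolf coding** [11]. Separate encoders observing the components of an i.i.d. source $Z$ can convey it to a decoder with side information $Y$, with vanishing error, at any sum rate above $H(Z|Y)$.

Now place independent uniform vectors $Y_{12},Y_{13},Y_{23}\in\mathbb F_2^N$ on the sides of a triangle. Each party must output its two vectors and all three inner products between distinct vectors. Interactively, $3N+6$ bits suffice: each vector is sent along its side, and each party then reports one inner product to the other two.

In the order $1,2,3$, party 1 has to output $\langle Y_{13},Y_{23}\rangle$ before party 2 acts. Party 2 must then produce a $Y_{23}$ consistent with this bit, although it does not hold $Y_{13}$. We will show that this costs $N$ further bits, so that every ordered scheme has rate at least $4N$, even with block coding.

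## III. Causal models with and without an order

We compare three kinds of schemes. In each case, a sequence of schemes indexed by the block length $n$ *generates* $P$ if $\mathrm{TV}(P_{X^n_{1:m}},P^{\otimes n})\to0$. The rate of the sequence is the limit superior of the rates.

**Definition 1 (Causal model and resource rate [6]).** A model consists of a latent variable $\omega_{i,j}\in\Omega_{i,j}$ for each unordered pair of parties, and outputs $X_i^n=f_i(\omega_i,u_i)$. Here $\omega_i=(\omega_{i,j})_{j\ne i}$, and $u_1,\dots,u_m$ are mutually independent and independent of the latent variables. The rate is $\frac1n\sum_{i<j}\log|\Omega_{i,j}|$. The model has the natural order if

$$
I(\omega_{1:j-1};\,\omega_{j,j+1:m}\mid\omega_{1:j-1,j})=0,\qquad 2\le j\le m. \tag{2}
$$

It has order $\iota$ if (2) holds after relabeling by $\iota$. Let $R_\iota(P)$ be the infimum of the rates of sequences with order $\iota$ that generate $P$. The *resource rate* $R^*(P)$ is the same infimum when each model may have any order.

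Condition (2) says that each party draws the variables it shares with later parties from those it shares with earlier ones. An ordered model is therefore a protocol in which each party receives, outputs and sends once.

We fix two points in the reading of [6]. First, the order in $R^*$ may depend on $n$. Second, the $u_i$ are mutually independent, since pairwise independence alone would make the parity correlation of [6] free.

Simply deleting (2) would allow latent variables that are correlated without any communication. The operational relaxation is the following.

**Definition 2 (Interactive rate).** The parties have independent private randomness and exchange a finite sequence of messages. Each message has a predetermined sender, receiver and alphabet. Every message and output is a function of the party's randomness and the messages it has received so far. The rate is the sum of the logarithms of the message alphabet sizes, divided by $n$. The infimum of the rates that generate $P$ is $R_{\rm int}(P)$.

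Let $\omega_{i,j}$ be the conversation between $i$ and $j$. Fixing all messages restricts the randomness of each party $i$ to a set that depends only on $\omega_i$. The outputs are thus conditionally independent, and the conditional law of $X_i^n$ depends only on $\omega_i$. So an interactive protocol gives a model of the same rate, which need not satisfy (2). We also have

$$
C(P)\le R_{\rm int}(P)\le R^*(P). \tag{3}
$$

For the first inequality, let $V_i$ be the current knowledge of party $i$. Initially $C(V_{1:m})=0$. Since $C(V_{1:m})=C(V_{-j})+I(V_j;V_{-j})$, a message to $j$ raises this quantity by at most its length. Local processing does not raise it, and a vanishing total variation changes the entropies of the outputs by $o(n)$.

**Example 1.** Interaction does not help for the two main examples of [6], both of which have $R^*=m-1$. For $m$ copies of a uniform bit, this follows from (3). For a uniform string of even parity, conditional independence gives $H(X^n_{1:m}|\omega_{1:m})\le\sum_iH(X_i^n|X_{-i}^n)=o(n)$. The messages must then carry $n(m-1)-o(n)$ bits.

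The other relaxation keeps one action per party and drops the global order.

**Definition 3 (Classical process).** Party $j$ receives $a_j\in\mathcal A_j$ and then emits $b_j\in\mathcal B_j$, where both sets are finite. Following [10], a *process* is a function $W(a|b)\ge0$ that is logically consistent:

$$
\sum_{a}W\big(a\,|\,g_1(a_1),\dots,g_m(a_m)\big)=1\quad\text{for all maps } g_j:\mathcal A_j\to\mathcal B_j. \tag{4}
$$

Given local stochastic kernels $K_j$, the outputs have the distribution

$$
Q(x^n_{1:m})=\sum_{a,b}W(a|b)\prod_jK_j(x_j^n,b_j|a_j). \tag{5}
$$

The receiving rate of party $j$ is $\frac1n\log|\mathcal A_j|$, and the rate of the scheme is the sum of these. The infimum of the rates that generate $P$ is $R_{\rm once}(P)$.

A process is *ordered* if, for some $\iota$ and some stochastic kernels $\pi_j$,

$$
W(a|b)=\prod_j\pi_j\big(a_{\iota(j)}\,\big|\,a_{\iota(1:j-1)},b_{\iota(1:j-1)}\big).
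$$

Definition 3 also covers random orders, orders chosen adaptively, and processes with no causal order. It charges nothing for emitted messages or for computation inside $W$. An ordered model is the special case in which $W$ only delivers messages, so $R_{\rm once}\le R^*$.

## IV. Overview of main results

Our first theorem gives the price of the best order.

**Theorem 1.** Every $m$-partite correlation satisfies

$$
R^*(P)\le\Big(2-\frac2m\Big)R_{\rm int}(P).
$$

The constant is optimal for each $m\ge2$. Specifically, for every $N\ge1$ there is a correlation with

$$
R^*(P)\ge R_{\rm once}(P)\ge(m-1)^2N,\qquad R_{\rm int}(P)=C(P)\le\binom m2N+m^4,
$$

for which two rounds of messages suffice to achieve $R_{\rm int}(P)$.

The upper bound uses the central preparation argument of [8]; the matching correlations are the new part. Their vanishing randomness $R^*-C$ is at least $\binom{m-1}2N-m^4$, and interaction removes all of it. For the parity correlation, Example 1 shows that interaction removes none. Vanishing randomness can thus arise from the correlation itself or purely from the ordering condition.

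The order may also be imposed from outside, for example by the times of the measurements. The price then approaches two exponentially fast in $m$.

**Theorem 2.** Every $m$-partite correlation and every order $\iota$ satisfy

$$
R_\iota(P)\le\big(2-2^{2-m}\big)R_{\rm int}(P).
$$

The constant is optimal for each $m\ge2$, even with $R^*$ in place of $R_{\rm int}$. Specifically, for every $\iota$ and $N\ge1$ there is a correlation with

$$
R_\iota(P)\ge(2^{m-1}-1)N,\qquad R^*(P)\le2^{m-2}N+m4^m.
$$

### A. Indefinite causal order

The lower bounds rest on an exact solution of the process model.

**Theorem 3.** Every correlation satisfies

$$
R_{\rm once}(P)=\min_\iota\sum_{j=2}^mJ\big(X_{\iota(j)};X_{\iota(1:j-1)}\big). \tag{6}
$$

More precisely, nonnegative receiving rates $(r_1,\dots,r_m)$ lie in the closure of the achievable set if and only if there is an order $\iota$ with

$$
r_{\iota(j)}\ge J\big(X_{\iota(j)};X_{\iota(1:j-1)}\big)\quad\text{for all } j\ge2 .
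$$

Ordered processes achieve this whole region.

Hence a classical indefinite order gives no rate advantage in this model. Formula (6) is also a counterpart of the hybrid protocol in [6], where a server sharing a key with every party attains total correlation. Without the keys, each mutual information in (1) becomes a common information, and the sum depends on the order.

### B. Independent correlations

Additivity is one of the axioms for secrecy monotones [12], and total correlation satisfies it. The resource rate does not, because independent correlations can need conflicting orders.

**Theorem 4.** Any $t\ge2$ correlations on the same parties satisfy

$$
R^*(P_1\otimes\dots\otimes P_t)\le\Big(2-\frac1t\Big)\sum_{s=1}^tR^*(P_s).
$$

For each $t$, the constant is optimal when the number of parties and the alphabets are unrestricted. Additivity already fails for three parties.

### C. Consequences for quantum states

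The quantum resource rate $R_Q^*(\rho)$ of [6] is the supremum of $R^*$ over the outcome distributions of local measurements on $\rho$. Define $R_{Q,\rm int}(\rho)$ in the same way from $R_{\rm int}$. Taking suprema in Theorem 1 gives

$$
R_Q^*(\rho)\le(2-2/m)\,R_{Q,\rm int}(\rho).
$$

On the state $\rho_P=\sum_xP(x)|x\rangle\langle x|$, local measurements act as local channels applied to $P$, and these cannot raise either rate. Thus $R^*_Q(\rho_P)=R^*(P)$ and $R_{Q,\rm int}(\rho_P)=R_{\rm int}(P)$. It follows that, over mixed states of unrestricted dimension, the constant is again optimal and $R_Q^*$ is not additive.

The best constants for fixed alphabets, for pure states, and for quantum messages are not determined here.

## V. Proofs

### A. Proof of Theorem 3

We first need a converse that tolerates any error below one. This is a form of the strong converse of Yu and Tan [13]. We include a proof by the change-of-measure method of [14].

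**Lemma 1.** Fix $c>0$. For infinitely many $n$, let $Q$ be a law of $(M,X^n,Y^n)$ under which $X^n$ and $Y^n$ are independent given $M$. Suppose that $M$ takes $k_n$ values and that $\mathrm{TV}(Q_{X^nY^n},P_{XY}^{\otimes n})\le1-c$. Then $\liminf\frac1n\log k_n\ge J(X;Y)$ along these $n$.

*Proof.* Let $\tilde P_{X^nY^n}$ be the normalization of $\min\{Q_{X^nY^n},P^{\otimes n}_{XY}\}$, and extend it by $\tilde P_{M|X^nY^n}=Q_{M|X^nY^n}$. Then $\tilde P\le Q/c$ and $\tilde P_{X^nY^n}\le P_{XY}^{\otimes n}/c$.

Put $L=\log(1/c)$. Let $\tau$ be an independent uniform index in $\{1,\dots,n\}$, and set $U=(M,X^{\tau-1},Y^{\tau-1},\tau)$. All information quantities below are evaluated under $\tilde P$. The chain rule and the conditional independence under $Q$ give

$$
nI(X_\tau;Y_\tau|U)\le I(X^n;Y^n|M)\le D(\tilde P\|Q)\le L.
$$

We also have

$$
L\ge D(\tilde P_{X^nY^n}\|P_{XY}^{\otimes n})=\big[nH(X_\tau,Y_\tau)-H(X^n,Y^n)\big]+nD(\tilde P_{X_\tau Y_\tau}\|P_{XY}),
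$$

where both terms are nonnegative. Hence $\tilde P_{X_\tau Y_\tau}\to P_{XY}$, and

$$
\log k_n\ge H(X^n,Y^n)-H(X^n,Y^n|M)\ge nI(X_\tau,Y_\tau;U)-L.
$$

By the support lemma [11], we may replace $U$ by a variable with at most $|\mathcal X||\mathcal Y|+2$ values while preserving the law of $(X_\tau,Y_\tau)$ and both mutual informations involving $U$. Every limit point of these laws has marginal $P_{XY}$ and satisfies $I(X;Y|U)=0$. The claim follows by compactness and continuity. ∎

The next lemma bounds a process by a sum of ordered ones, whose number does not depend on the alphabets. Identity (7) is the classical case of a known linear constraint on process matrices [15].

**Lemma 2.** Every $m$-party process is bounded pointwise by a sum of $c_m=2^{m(m-1)/2}$ ordered processes on the same alphabets.

*Proof.* Fix a tuple $b^0$. For $S\subseteq\mathcal M$, let $W_S(a|b)$ be $W(a|b)$ with $b_j$ replaced by $b_j^0$ for all $j\in S$. Each $W_S$ satisfies (4). We claim that

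$$
\sum_{S\subseteq\mathcal M}(-1)^{|S|}W_S(a|b)=0. \tag{7}
$$

Fix $a$ and $b$. Define $g_j^S(a_j')=b_j$ if $j\notin S$ and $a_j'=a_j$, and $g_j^S(a_j')=b_j^0$ otherwise. Apply (4) to these maps, with summation variable $a'$, and add over $S$ with signs $(-1)^{|S|}$. The right-hand sides sum to zero. If $a'_j\ne a_j$ for some $j$, the term of $a'$ does not depend on whether $j\in S$, so it cancels. The remaining term $a'=a$ gives (7).

By (7) and nonnegativity, $W\le\sum_{|S|\text{ odd}}W_S$. This sum has $2^{m-1}$ terms. For one party, the single term is ordered. For more parties, take a term and choose $j\in S$. Since $W_S$ does not depend on $b_j$, we can write

$$
W_S(a|b)=W'(a_{-j}|b_{-j})\,\pi(a_j|a_{-j},b_{-j}),
$$

where $W'=\sum_{a_j}W_S$ and $\pi$ is a stochastic kernel, chosen arbitrarily where $W'=0$. By (4), $W'$ is a process for the other $m-1$ parties. By induction it is bounded by a sum of $c_{m-1}$ ordered processes. Multiplying each of them by $\pi$ gives an ordered process with $j$ last. Finally, $c_m=2^{m-1}c_{m-1}$. ∎

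*Converse.* Consider a sequence of processes that generates $P$. Insert Lemma 2 into (5), keeping the local kernels. This gives $Q\le\sum_{s=1}^{c_m}Q_s$, where each $Q_s$ is the output distribution of an ordered process. For large $n$,

$$
\frac12\le\sum_x\min\{Q(x),P^{\otimes n}(x)\}\le\sum_s\sum_x\min\{Q_s(x),P^{\otimes n}(x)\}.
$$

So some $s$ satisfies $\mathrm{TV}(Q_s,P^{\otimes n})\le1-1/(2c_m)$, and the same bound holds for all marginals. Pass to a subsequence on which this ordered process has a fixed order $\iota$.

Under that process, $X^n_{\iota(j)}$ is independent of $X^n_{\iota(1:j-1)}$ given $a_{\iota(j)}$. Lemma 1 now gives the stated bound on every receiving rate along the same subsequence, and hence the bound on their sum. Applied directly to models with a prescribed order, Lemma 1 also gives

$$
R_\iota(P)\ge\sum_{j=2}^mJ\big(X_{\iota(j)};X_{\iota(1:j-1)}\big). \tag{8}
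$$

*Achievability.* Relabel so that $\iota$ is the natural order. Every party emits its own output, $b_j=x_j^n$. Party 1 receives nothing and samples its marginal.

For $j\ge2$, take a mixture $\hat Q$ from the common information theorem for the pair $(X_{1:j-1},X_j)$, with index $a_j$ and error $\epsilon_n\to0$. The process draws $a_j$ from $\hat Q(a_j|x^n_{1:j-1})$, and party $j$ draws its output from $\hat Q(x_j^n|a_j)$. If the first $j-1$ outputs are within $\delta$ of their target, they are within $\delta+\epsilon_n$ of the marginal of $\hat Q$. The first $j$ outputs are then within $\delta+2\epsilon_n$ of their target. Induction on $j$ completes the proof. ∎

### B. The upper bounds in Theorems 1, 2 and 4

**Lemma 3.** Take a model of rate $R$, with any joint law of its latent variables. The same output distribution is produced by

1. a model with some order and rate at most $(2-2/m)R$;
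2. a model with any prescribed order and rate at most $(2-2^{2-m})R$.

*Proof.* Let $d_i=\frac1n\sum_{l\ne i}\log|\Omega_{i,l}|$, so that $\sum_id_i=2R$. It suffices to draw the latent variables from their joint law and to let every party $i$ learn $\omega_i$.

The first party can draw all of them and send $\omega_i$ to each other party $i$. Choosing a party with $d_i\ge2R/m$ to go first proves part 1.

For part 2, assume the natural order. The scheme just described has rate $2R-d_1$. Let $e_j$ be the total rate of the latent variables with an endpoint in $\{1,\dots,j\}$. For each $j\ge2$ there is another scheme:

- Party 1 draws the variables with an endpoint in $\{1,\dots,j-1\}$. It sends $\omega_i$ to each party $1<i<j$, and it sends everything it drew to party $j$.
- Party $j$ draws the remaining variables from their conditional law. It sends $\omega_i$ to each party $i>j$.

This scheme has rate $2R-(d_1+d_j-e_{j-1})$. Let $2R-s$ be the least rate among all these schemes, and put $\sigma=s-d_1\ge0$. Then $d_j\le e_{j-1}+\sigma$ for $j\ge2$, so

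$$
e_j+\sigma\le e_{j-1}+d_j+\sigma\le2(e_{j-1}+\sigma).
$$

Since $e_1+\sigma=s$ and $e_{m-1}=R$, we obtain $R\le2^{m-2}s$. ∎

Applying Lemma 3 to interactive protocols gives the upper bounds in Theorems 1 and 2.

For Theorem 4, let $P_1$ have the largest resource rate, and take nearly optimal models for all factors. At each block length, convert the other models to the order used for $P_1$ and run them independently in parallel. The errors add, and therefore

$$
R^*(P_1\otimes\dots\otimes P_t)\le R^*(P_1)+2\sum_{s\ge2}R^*(P_s)\le\Big(2-\frac1t\Big)\sum_sR^*(P_s).
$$

### C. Inner products and common information

Let $(Y_e)_{e\in E}$ be random vectors in $\mathbb F_2^N$, and let $X$ and $X'$ be functions of them. A *link* between $X$ and $X'$ is one of the following:

- an index $e$ such that each of $X$ and $X'$ determines $Y_e$;
- two distinct indices $e,f$ such that $X$ determines $Y_e$, $X'$ determines $Y_f$, and each of them determines $\langle Y_e,Y_f\rangle$.

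In the second case the inner product may be constant. The next lemma shows that both kinds of link cost $N$ bits. It uses the standard rectangle bound for the inner product [16].

**Lemma 4.** Suppose that $H(Y_E)\ge|E|N-\Delta$ and that there are $k$ links with disjoint index sets. Then $J(X;X')\ge kN-\Delta$.

*Proof.* Let $X$ and $X'$ be independent given $U$, and condition on a value of $U$. Any quantity determined by each of $X$ and $X'$ is then independent of itself, hence constant. A link of the first kind therefore has conditional entropy zero.

For a link of the second kind, the conditional support of $(Y_e,Y_f)$ is a product set $\mathcal S\times\mathcal T$ on which the inner product is constant. Fix $(y_0,y_0')$ in it. Then $\langle y-y_0,y'-y_0'\rangle=0$ on the whole set, so the spans of $\mathcal S-y_0$ and $\mathcal T-y_0'$ have dimensions adding to at most $N$. Hence $H(Y_e,Y_f|U)\le N$.

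Let $F$ be the set of indices used by the links. We have shown that $H(Y_F|U)\le(|F|-k)N$, and the hypothesis implies $H(Y_F)\ge|F|N-\Delta$. Thus $I(X,X';U)\ge I(Y_F;U)\ge kN-\Delta$. ∎

### D. Optimality in Theorem 1

Give each unordered pair of parties an independent uniform vector $Y_{ij}\in\mathbb F_2^N$, and put $Y_i=(Y_{ij})_{j\ne i}$. Let $Z_l$ list the $\binom{m-1}2$ inner products between distinct vectors in $Y_l$. Set

$$
Z=(Z_1,\dots,Z_m),\qquad X_i=(Y_i,Z).
$$

Any two outputs $X_i$ and $X_j$ have $m-1$ disjoint links: the shared vector $Y_{ij}$, and the pair $(Y_{il},Y_{jl})$ for each $l\ne i,j$. By Lemma 4 with $\Delta=0$, each of the $m-1$ terms in (6) is at least $(m-1)N$, whatever the order. This proves $R_{\rm once}\ge(m-1)^2N$.

The interactive protocol has two rounds. In the first, one endpoint of each pair draws $Y_{ij}^n$ and sends it to the other, after which party $l$ knows $Z_l^n$. In the second, the other parties convey $Z^n$ to each party $i$ by Slepian–Wolf coding. The total rate approaches

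$$
\binom m2N+\sum_iH(Z|Y_i)=\sum_iH(X_i)-H(X_{1:m})=C(P).
$$

Together with (3), this gives $R_{\rm int}=C$. Finally, $\sum_iH(Z|Y_i)\le m^2\binom{m-1}2\le m^4$. As $N\to\infty$, the ratio of the two bounds tends to $(m-1)^2/\binom m2=2-2/m$. ∎

### E. Optimality in Theorem 2

Relabel so that $\iota$ is the natural order. Set $w_1=1$ and $w_j=2^{j-2}$ for $2\le j\le m-1$. Then $w_j=\sum_{i<j}w_i$ for these $j$, and the weights sum to $2^{m-2}$.

Give party $j<m$ its own $w_j$ independent uniform vectors in $\mathbb F_2^N$, and give party $m$ all of these vectors. Every party outputs its vectors and the list of all pairwise inner products, which has fewer than $4^m$ bits. If party $m$ goes first, it can draw and distribute all outputs, so $R^*\le2^{m-2}N+m4^m$.

In the natural order, a party $2\le j\le m-1$ has $w_j$ disjoint links with its predecessors, obtained by pairing its vectors with theirs. Party $m$ shares $2^{m-2}$ vectors with its predecessors. Lemma 4 and (8) give

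$$
R_\iota\ge(2^{m-2}-1)N+2^{m-2}N=(2^{m-1}-1)N.
$$

The ratio of the two bounds tends to $2-2^{2-m}$ as $N\to\infty$. ∎

### F. Optimality in Theorem 4

In both constructions below, vectors are drawn one at a time. Each is uniform subject to being orthogonal to specified earlier vectors. Every such constraint lowers the joint entropy by at most one bit, so Lemma 4 applies with $\Delta$ equal to the number of constraints, which does not depend on $N$.

*Three parties.* For $s=1,2,3$, define $P_s$ by letting party $s$ draw two orthogonal vectors and send one to each other party. Everyone outputs the vectors they hold, so $R^*(P_s)\le2N$.

Consider $P_1\otimes P_2\otimes P_3$ in any order $(i,j,l)$. Parties $i$ and $j$ have three links: one shared vector from each of $P_i$ and $P_j$, and the orthogonal pair from $P_l$. Party $l$ shares four vectors with its predecessors. With $\Delta=3$, Theorem 3 gives $R^*(P_1\otimes P_2\otimes P_3)\ge7N-6$. This exceeds $6N$ for $N\ge7$.

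*The optimal constant.* Fix integers $k>h\ge1$, and divide $m=(t+1)k$ parties into groups $S_1,\dots,S_t,T$ of size $k$. The correlation $P_s$ is produced by the following ordered protocol.

1. Each party in $S_s$ draws $hk$ pairwise orthogonal *primary* vectors and sends $h$ of them to each party in $T$.
2. Each party in $T$ draws $(t-1)k$ *secondary* vectors, each orthogonal to all primary vectors it received. It sends one to each party in the groups $S_{s'}$ with $s'\ne s$.
3. Everyone outputs the vectors they drew or received.

Each vector is sent once, so

$$
\sum_sR^*(P_s)\le tk^2(h+t-1)N. \tag{9}
$$

Now fix any order for $P_1\otimes\dots\otimes P_t$. We count the disjoint links between each party and its predecessors.

Let $l_0$ be the first party of $T$, and let $l$ be another party of $T$. For every $s$ and every $j\in S_s$, pair the $h$ primary vectors sent from $j$ to $l$ with those sent from $j$ to $l_0$. These pairs are orthogonal, so $l$ has $thk$ disjoint links.

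Call $j\in S_s$ *late* if it has at least $h$ predecessors in $\bigcup_{s'\ne s}S_{s'}$, and in that case choose $h$ of them. For each $l\in T$, pair the $h$ primary vectors sent from $j$ to $l$ with the secondary vectors that $l$ sends to the chosen parties in $P_s$. These pairs are also orthogonal, so a late party has $hk$ disjoint links.

Among the parties of $S_1\cup\dots\cup S_t$ that are not late, consider the last one. All the others precede it, and fewer than $h$ of them lie outside its group. So at most $k+h$ parties are not late, and at least $(t-1)k-h$ are late.

Summing Lemma 4 over the parties and applying Theorem 3 gives

$$
\begin{aligned}
R^*(P_1\otimes\dots\otimes P_t)&\ge\big[(k-1)thk+((t-1)k-h)hk\big]N-m\Delta\\
&=hk\big[(2t-1)k-h-t\big]N-m\Delta .
\end{aligned}
$$

Divide by the right-hand side of (9), and let first $N\to\infty$, then $k\to\infty$, and then $h\to\infty$. The ratio tends to $2-1/t$. ∎
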